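# Optimal checkpointing strategies for arbitrary fault predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study checkpointing on a platform equipped with a fault predictor. The existing analysis of prediction windows tunes the periods of a few heuristics, at first order, and assumes that events do not overlap. We give a strategy that is exactly optimal among all strategies, for every joint law of faults and predictions. We assume discrete time, a finite allocation, faults and predictions that do not depend on checkpointing decisions, and that a checkpoint which starts later never finishes earlier. The strategy is a threshold rule defined by a single equation, and its waste obeys a min–max formula.

When all checkpoints have the same duration, we obtain four further results: an algorithm whose error is controlled by the precision of an alarm-based predictor; a closed form for the optimal waste, with an explicit error term; the exact worst-case price of short lead times, $e/(e-1)$, among predictors that yield the same fault risks; and a sharp limit on what a given amount of information per fault can save.

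## 1 Introduction

Consider a job on a platform whose mean time between faults is $\mu$, with checkpoints of duration $C$. Without predictions, the classical choice is the period $\sqrt{2C\mu}$ of Young and Daly [1, 2], which wastes a fraction of about $\sqrt{2C/\mu}$ of the time.

A fault predictor is usually summarized by its recall $r$, the share of faults that it announces, and its precision $p$, the share of its alarms that come true. With exact-date alarms, the period becomes $\sqrt{2C\mu/(1-r)}$ at first order [3, 4]. Aupy, Robert, Vivien and Zaidouni [5] treated the more realistic case where an alarm gives a window of length $I$. They optimized the periods of three heuristics, assuming at most one event in any stretch made of a period, a window and a checkpoint.

These results compare heuristics with one another, and give no lower bound that holds for all strategies. They also leave out overlapping windows, although some predictors surveyed in [5] have windows of several hours. What is the best strategy for a given predictor? And how much can prediction save?

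We answer the first question exactly, in the model of Section 2. For checkpoints of equal duration, the answer is as follows. Start a checkpoint at date $t$ if and only if the previous one finished before a threshold $\theta_t$. Each positive threshold solves

$$
\mathbb E\Big[\big(t+C-\max_{v\ge t}\theta_v\big)^+\ \Big|\ \text{history at date } t,\ \text{no fault up to } t+C\Big]=C,
$$

where $v$ ranges over the dates at which a checkpoint would still finish before the next fault. The equation needs no independence assumption and no first-order expansion.

Our contributions are:

(i) the optimality of this rule, also for varying durations provided that checkpoints finish in order, together with a min–max formula for the waste (Theorem 1);

(ii) for equal durations, two simpler strategies with guarantees against the true optimum (Theorems 2 and 3);

(iii) again for equal durations, a closed form for the optimal waste, and an analysis of the roles of window size, lead time and information (Section 4).

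Section 2 sets up the model. Section 3 describes and analyzes the strategies, and Section 4 studies the impact of the predictor. We discuss related work in Section 5 and conclude in Section 6.

## 2 Framework

### 2.1 Checkpointing strategy

Time is divided into slots, slot $t$ lying between dates $t-1$ and $t$. The job holds the platform for a fixed number of slots, and the end of this allocation counts as a fault. Each fault is followed by a downtime and a recovery. The *waste* is the expected fraction of the allocation that is not spent on work that ends up saved. We assume:

**(A1)** Faults, predictions, downtimes, recoveries and checkpoint durations do not depend on the checkpointing decisions.

A *run* extends from the start of the allocation, or from the end of a successful recovery, to the next fault. By (A1), all strategies face the same runs, and each run starts with no unsaved work. To minimize the waste, it therefore suffices to minimize the expected time lost in each run, given the history at its start.

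We fix one run. It starts at date $0$, and its fault strikes during slot $X\in\{1,\dots,T\}$. From now on, $\mu=\mathbb E X$.

At each date $t<T$, the scheduler may be *offered* a checkpoint, with a known finishing date $f_t>t$. We assume:

**(A2)** If offers are made at dates $t<v$, then $f_t\le f_v$.

Let $G_t$ be the event that there is an offer at $t$ and that it would succeed, that is, $f_t<X$. Each offer has a *price* $c_t\ge0$, known at date $t$. Unless stated otherwise, the price is the duration $f_t-t$.

A *plan* is a set $P$ of offers, where membership of $t$ is decided at date $t$, possibly with private coins. Let $\ell$ be the last finishing date of a successful offer of $P$, or $0$ if there is none. Define

$$
\operatorname{cost}(P)=\sum_{t\in P}c_t\mathbf 1_{G_t}+X-\ell. \tag{1}
$$

A *strategy* is a plan whose checkpoints do not overlap. It saves $\ell-\sum_{t\in P}c_t\mathbf 1_{G_t}$ units of work, so (1) is exactly the time that it loses. This includes any checkpoint interrupted by the fault. We write $W^*$ for the infimum of the expected cost over all strategies.

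### 2.2 Fault predictor

Let $\mathcal F_t$ be everything known at date $t$, including past predictions and whether the fault has struck. A *predictor* is any such filtration. Windows may overlap, and may have any lengths, lead times and internal fault distributions. Faults may follow any law.

The model of [5] has regular checkpoints of duration $C$, and proactive ones of duration $C_p$ just before and inside windows. If $C_p\ge C$, a regular checkpoint started at the same date is at least as good, so we keep only the regular offers.

If $C_p<C$, suppose that windows are announced at least $C$ slots ahead. At date $t$, the scheduler then knows whether $[t,t+C]$ contains a proactive checkpoint. If it does, that checkpoint saves at least as much work as the regular one, costs less and finishes no later. We may thus delete the regular offer at $t$, and the remaining offers satisfy (A2). With $C_p<C$ and shorter lead times, (A2) can fail.

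### 2.3 Fault risks

In the *uniform case*, there is an offer at every date and $f_t=t+C$, for an integer $C\ge1$. We then describe a plan by its set $B$ of finishing dates, where membership of $u$ is decided at date $(u-C)^+$. For convenience we allow every $u\ge1$. Let $\ell_u$ be the largest element of $B\cup\{0\}$ that is at most $u$.

Any such plan can be *thinned* into a strategy. Starting from $0$, keep a date only if it is at least $C$ after the last date kept. Thinning never increases the cost. Indeed, every successful date dropped saves $C$, and $\ell$ decreases only if the last successful date is dropped, in which case it decreases by less than $C$.

The *risk* at date $u$ is

$$
q_u=\frac{\Pr(X=u+1\mid\mathcal F_{(u-C)^+})}{\Pr(X>u\mid\mathcal F_{(u-C)^+})},
$$

with $0/0=0$. It is the fault probability of slot $u+1$, assessed at the last moment at which a checkpoint could protect against it. For any bounded $Z$ known at date $(u-C)^+$,

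$$
\mathbb E[Z\,\mathbf 1_{X=u+1}]=\mathbb E[Z\,q_u\mathbf 1_{X>u}]. \tag{2}
$$

Hence $\mathbb E\sum_{u<X}q_u=1$, and

$$
\mathbb E\operatorname{cost}(B)=\mathbb E\,\Sigma(B),\qquad
\Sigma(B)=\sum_{u=0}^{X-1}\big(C\,\mathbf 1_{u\in B}+(u+1-\ell_u)\,q_u\big). \tag{3}
$$

## 3 Checkpointing strategies

### 3.1 Description of the strategies

We present three strategies, in decreasing order of the knowledge that they require.

**(1) THRESHOLD** uses the joint law of faults and predictions. Set $M_T=0$. For $t=T-1,\dots,0$, define

$$
\varphi_t(\theta)=\mathbb E\Big[\mathbf 1_{G_t}\big((f_t-\max(\theta,M_{t+1}))^+-c_t\big)\ \Big|\ \mathcal F_t\Big],
\qquad
\theta_t=\min\{\theta\ge0:\varphi_t(\theta)\le0\}, \tag{4}
$$

$$
M_t=\max\big(\{0\}\cup\{\theta_v:\ v\ge t,\ G_v\text{ holds}\}\big).
$$

If there is no offer at $t$, then $\theta_t=0$. We take expectations under a regular conditional law, so $\varphi_t$ is continuous and nonincreasing, with $\varphi_t(f_t)\le0$. Thus $\theta_t$ is well defined and known at date $t$. Moreover,

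$$
\theta_t\le f_t,\qquad\text{and}\qquad \varphi_t(\theta_t)=0\ \text{ whenever }\theta_t>0. \tag{5}
$$

THRESHOLD accepts the offer at $t$ if and only if $\theta_t$ exceeds the finishing date of the last accepted offer, taken to be $0$ initially.

When prices are durations, $\varphi_t(t)\le0$, so $\theta_t\le t$. The accepted checkpoints then never overlap, and THRESHOLD is a strategy.

**(2) TRUNCATED($k$)** applies in the uniform case, to *alarm-based* predictors. For these, the only news during a run is the fault itself and at most one alarm per date. Each alarm carries one of $d$ labels, such as a window length. The strategy sets the price to $0$ at the dates of the $k$-th, $2k$-th, … alarms, which we call *free*. It runs THRESHOLD with these prices and thins the result.

**(3) RISKONLY** applies in the uniform case and uses only the risks seen so far. Let $\beta=1/(e-1)$. The strategy maintains numbers $x_1,x_2,\dots$, initially $0$. We write $x[s,u]=x_s+\dots+x_u$. It draws $U$ uniformly in $[0,1]$ once. When $q_u$ becomes known, it does the following.

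1. For $s=1,\dots,u$ in turn, let $z=x[s,u]$. If $z<1$, raise $x_u$ until $x[s,u]=\min\{1,(z+\beta)e^{q_u/C}-\beta\}$.
2. Put $u$ in $B$ if the interval $(U+x[1,u-1],\,U+x[1,u]]$ contains an integer.

The plan $B$ is thinned as it is produced.

### 3.2 Strategy THRESHOLD

Call a random variable $S\in[0,X]$ *admissible* if, for every $t$,

$$
\mathbb E\Big[\mathbf 1_{G_t}\big((f_t-S)^+-c_t\big)\ \Big|\ \mathcal F_t\Big]\le0. \tag{6}
$$

The variable $S$ may depend on the whole future. One can view $[S,X]$ as a window that ends at the fault, and is hidden so well that no checkpoint is expected to rescue more of it than it costs.

**Theorem 1.** *Assume (A1) and (A2). For every fault law, every predictor and all prices, THRESHOLD minimizes the expected cost over all plans, including randomized ones, and*

$$
\min_P\ \mathbb E\operatorname{cost}(P)\;=\;\mathbb E[X-M_0]\;=\;\max_{S\text{ admissible}}\mathbb E[X-S].
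$$

*When prices are durations, this value is $W^*$, and applying THRESHOLD in each run minimizes the waste.*

**Proof.** *Lower bound.* Let $P$ be a plan and let $S$ be admissible. Either $\ell=0$, or $\ell=f_t$ for a successful $t\in P$. In both cases,

$$
\ell-S\le\sum_{t\in P}\mathbf 1_{G_t}(f_t-S)^+. \tag{7}
$$

Together with (1), this gives

$$
X-S\le\operatorname{cost}(P)+\sum_t\mathbf 1_{t\in P}\,\mathbf 1_{G_t}\big((f_t-S)^+-c_t\big). \tag{8}
$$

Once the private coins are fixed, the event $t\in P$ belongs to $\mathcal F_t$. By (6), each term of the sum has nonpositive expectation. Therefore $\mathbb E[X-S]\le\mathbb E\operatorname{cost}(P)$.

*The variable $M_0$ is admissible.* On $G_v$ we have $\theta_v\le f_v<X$, so $0\le M_0\le X$. On $G_t$ we have $M_0\ge\max(\theta_t,M_{t+1})$. The left side of (6) is therefore at most $\varphi_t(\theta_t)\le0$.

*Equality.* Let $t_1<t_2<\cdots$ be the offers accepted by THRESHOLD. Put $L_0=0$ and $L_i=f_{t_i}$. By (A2), the successful ones are $t_1,\dots,t_N$ for some $N\ge0$. If no further offer is accepted, put $t_{N+1}=\infty$. For $1\le i\le N+1$, we claim that

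$$
\theta_v\le L_{i-1}\qquad\text{for all }v<t_i. \tag{9}
$$

If $v$ is an offer with $v\le t_{i-1}$, then $\theta_v\le f_v\le L_{i-1}$ by (5) and (A2). Any other offer $v<t_i$ was declined while the last finishing date was $L_{i-1}$. This proves (9).

By (A2), $G_v$ fails for all $v\ge t_{N+1}$. So (9) gives $M_0\le L_N$. If $N\ge1$, we also have $M_0\ge\theta_{t_N}>L_{N-1}$. Hence

$$
\sum_{i=1}^N(L_i-M_0)^+=L_N-M_0.
$$

This also holds when $N=0$, since then $M_0=0$. Thus (7) and (8) are equalities for THRESHOLD and $S=M_0$.

It remains to show that each term of the sum in (8) has mean zero. Suppose that $t=t_i$ is accepted. Then $\theta_t>L_{i-1}\ge0$, so $\varphi_t(\theta_t)=0$ by (5). By (9), $\theta_t$ exceeds all earlier thresholds, so $M_0=\max(\theta_t,M_{t+1})$ on $G_t$. The term of index $t$ therefore has expectation $\mathbb E[\mathbf 1_{t\in P}\,\varphi_t(\theta_t)]=0$.

Hence THRESHOLD has expected cost $\mathbb E[X-M_0]$, and the lower bound shows that both optima are attained. The last sentence of the theorem follows from Sections 2.1 and 3.1. ∎

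The lower bound does not use (A2).

As a check, consider Exponential faults without a predictor, and pass formally to continuous time and an infinite allocation. Then $\theta_t=t+C-\tau$ for a constant period $\tau$, and $M_t=X-\tau$ on $G_t$. Equation (4) becomes

$$
\tau-\mu\big(1-e^{-\tau/\mu}\big)=C.
$$

This is the known equation for the exact optimal period [2, 8]. Its first-order solution is $\sqrt{2C\mu}$.

### 3.3 Strategy TRUNCATED

In general, (4) ranges over exponentially many histories. For alarm-based predictors, it is enough to anticipate a few alarms.

**Theorem 2.** *Consider the uniform case with an alarm-based predictor, and let $A$ be the number of alarms raised during the run. The expected cost of TRUNCATED($k$) is at most*

$$
W^*+C\,\mathbb E\lfloor A/k\rfloor .
$$

*At date $0$ and at each free date, its decisions up to the next free date can be computed with $O(n\log n)$ arithmetic operations, where $n=O((dT)^k)$. The input consists of $n$ probabilities $\pi(h)=\Pr(h\text{ occurs and }X>t+C)$, where $h$ is an alarm history up to some date $t$.*

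An allocation has $r/p$ alarms per fault. The excess is therefore at most $rC/(pk)$ per fault, whatever the fault law and the overlap between windows. For $k=1$ and fixed $d$, the computation is nearly linear in $T$. If $A$ has a geometric tail, the excess decreases exponentially in $k$.

**Proof.** Lowering prices cannot raise the optimum. By Theorem 1, the plan has expected cost at most $W^*$ under the lowered prices. Restoring the true prices adds at most $C\lfloor A/k\rfloor$, and thinning adds nothing.

We turn to the computation. At a free date $t$, the inequality $\varphi_t(\theta_t)\le0$ forces $M_t\ge f_t$ almost surely on $G_t$. Outside $G_t$, we have $M_t=0$. Earlier thresholds are therefore unchanged if we replace $M_t$ by $T\mathbf 1_{G_t}$.

So we only need the tree of alarm histories up to the next free date. Its nodes with fewer than $k$ new alarms number at most $T\sum_{j<k}(dT)^j/j!$, and each has at most $d+1$ children. The tree has $n=O((dT)^k)$ nodes.

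For a node $h$ at date $t$, let $\nu_h$ be the distribution of $M_t$ restricted to the event that $h$ occurs and $X>t+C$. Its total mass is $\pi(h)$, and at a free leaf it is a single atom at $T$. At any other node, the distribution of $M_{t+1}$ on the same event is

$$
\nu'=\sum_{h'}\nu_{h'}+\Big(\pi(h)-\sum_{h'}\pi(h')\Big)\delta_0,
$$

where $h'$ ranges over the children of $h$. By (4), $\theta_t$ is the least $\theta\ge0$ such that

$$
\int(t+C-\max(\theta,z))^+\,d\nu'(z)\le c_t\,\pi(h).
$$

We obtain $\nu_h$ from $\nu'$ by moving all the mass below $\theta_t$ up to $\theta_t$.

Store the atoms in mergeable priority queues that give access to both ends, and maintain their total mass and first moment. Atoms at $t+C$ or above contribute nothing at $h$ or at its ancestors, so discard them. Then remove the lowest atoms one at a time, until the linear piece containing $\theta_t$ is found, and replace them by one atom at $\theta_t$. Each node creates at most two atoms, and each atom is removed at most once. The total cost is $O(n\log n)$. ∎

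### 3.4 Strategy RISKONLY

The next guarantee needs no knowledge of future predictions. Its proof adapts the online primal–dual method of Buchbinder, Jain and Naor [17].

**Theorem 3.** *In the uniform case, for every fault law and every predictor, RISKONLY has expected cost at most $\frac e{e-1}W^*$.*

**Proof.** For any set $B$,

$$
u+1-\ell_u=1+\#\{s\in[1,u]:B\cap[s,u]=\emptyset\}. \tag{10}
$$

Over the choice of $U$, the date $u$ belongs to $B$ with probability at most $x_u$, and $B$ misses $[s,u]$ with probability $(1-x[s,u])^+$. Thus

$$
\mathbb E_U\Sigma(B)\le\sum_{u<X}q_u+C\sum_{1\le u<X}x_u+\sum_{1\le s\le u<X}q_u\,(1-x[s,u])^+.
$$

The update for the pair $(s,u)$ makes $z=x[s,u]$ follow $dz/dy=(z+\beta)/C$ for some duration $y_{s,u}\in[0,q_u]$. If $y_{s,u}<q_u$, then $z\ge1$ afterwards.

This update raises $Cx_u$ by $\int_0^{y_{s,u}}(z+\beta)\,dy$. Since $z$ never decreases, the final value of $q_u(1-x[s,u])^+$ is at most $\int_0^{y_{s,u}}(1-z)\,dy$. Adding the two gives

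$$
\mathbb E_U\Sigma(B)\le\sum_{u<X}q_u+(1+\beta)\sum_{1\le s\le u<X}y_{s,u}. \tag{11}
$$

Now fix a date $t$, and let $\xi=\sum_{v\ge t}x_v$. During the update of any pair with $s\le t\le u$, we have $\xi\le z\le1$, and so $d\xi/dy\ge(\xi+\beta)/C$. As $\xi$ never decreases,

$$
\sum_{s\le t\le u}y_{s,u}\le C\int_0^1\frac{d\xi}{\xi+\beta}=C.
$$

Let $B'$ be any set of dates. Among the pairs with $u<X$, those whose interval meets $B'$ have total duration at most $C\,|B'\cap[1,X-1]|$. Every other pair has $y_{s,u}\le q_u$. By (10),

$$
\sum_{u<X}q_u+\sum_{1\le s\le u<X}y_{s,u}\le\Sigma(B').
$$

Take for $B'$ an optimal strategy, and combine this with (11) and (3). The result follows, since $1+\beta=e/(e-1)$. ∎

## 4 Impact of the predictor

This section concerns the uniform case. In Sections 4.2 and 4.4, $X$ may be unbounded, provided that $\mu$ is finite.

### 4.1 Size of the window

One question raised in [5] is how long a window must be before checkpointing inside it pays. Consider an isolated window that starts at date $0$, just after a checkpoint. With probability $p$, $X$ is uniform on $\{1,\dots,I\}$. Otherwise $X=T\ge I+C+1$. No further prediction is made.

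**Proposition 4.** *In this setting, THRESHOLD schedules a checkpoint that finishes before date $I$ if and only if some integer $u\in[1,I-1]$ satisfies $pu(I-u)>C(I-pu)$. This inequality has a real solution in $(0,I)$ if and only if*

$$
I>\frac{(1+\sqrt{1-p})^2}{p}\,C.
$$

**Proof.** When $X=T$, the last successful offer has threshold $T-1-C\ge I$. Consider the offer at $t$ that finishes at $u=t+C<I$. Suppose that all later offers finishing before $I$ have threshold $0$. Then $\varphi_t(0)$ has the sign of

$$
u\,\frac{p(I-u)}{I}-C\Big(1-\frac{pu}{I}\Big).
$$

By backward induction, some offer finishing before $I$ has a positive threshold exactly when this expression is positive for some $u\in[C,I-1]$. It is never positive for $u<C$, and THRESHOLD accepts the first offer with a positive threshold. This proves the first claim.

The inequality reads $pu^2-p(I+C)u+CI<0$. It has a solution in $(0,I)$ exactly when $I>C$ and $p(I+C)^2>4CI$, which is the stated condition. ∎

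For $C=600$ s, the critical length is about $1480$ s when $p=0.82$, and about $4720$ s when $p=0.4$.

### 4.2 A closed form for the waste

For $u\ge1$, let $\Delta_u=\min\{1,|\ln(q_u/q_{u-1})|\}$. Take $\Delta_u=0$ if both risks vanish, and $\Delta_u=1$ if only one does. The *variation* of the risk is $V=\sum_{1\le u<X}\Delta_u$. Each jump, such as the opening of a window, contributes at most $1$.

**Theorem 5.** *In the uniform case, for every fault law and every predictor,*

$$
\Big|\,W^*-\mathbb E\sum_{u<X}\sqrt{2Cq_u}\,\Big|\le C\,(1+3\,\mathbb EV).
$$

**Proof.** Put $\gamma_u=\sqrt{q_u/(2C)}$. A set $B$ cuts the dates $0,\dots,X-1$ into *cells*, each starting at $0$ or at an element of $B$.

Consider a cell of $n$ dates starting at $s$. Let $\Gamma$ be the sum of its $\gamma_u$, and let $Q$ be the sum of its risks. Let $v$ be the sum of the $\Delta_u$ over its dates other than $s$. Define its *charge* as $C+\sum_{j=1}^n j\,q_{s+j-1}$. The charges add up to $\Sigma(B)+C$.

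If $v<1$, the risks in the cell are within a factor $e^v$ of each other. Since $\sum_{j=1}^n(j-\frac12)=n^2/2$, we obtain

$$
C(1+e^{-v}\Gamma^2)\le\text{charge}\le C(1+e^{v}\Gamma^2)+Q/2. \tag{12}
$$

*Lower bound.* Given any $B$, add a date each time the variation accumulated since the previous added date reaches $1$. This adds at most $V$ dates, and so raises $\Sigma(B)$ by at most $CV$. Every cell now has $v<1$.

We have $e^{-v}\Gamma^2+e^v\ge2\Gamma$ and $e^v-1\le2v$. By (12), each charge is at least $2C\Gamma-2Cv$. The original set therefore satisfies

$$
\Sigma(B)\ge2C\sum_{u<X}\gamma_u-C-3CV.
$$

*Upper bound.* Start a new cell at $u$ whenever adding $u$ to the current cell would give $\Gamma>1$ or $v\ge1$. This defines a plan, because it uses only $q_0,\dots,q_u$. All its cells have $\Gamma\le1$ and $v<1$. By (12), each charge is at most

$$
2C\Gamma+C(1-\Gamma)^2+2Cv+Q/2.
$$

If a cell is closed at $u$ by the first condition, then $C(1-\Gamma)^2\le C\gamma_u^2=q_u/2$. At most $V$ cells are closed by the second condition, and one is closed by the fault. For these, we use $(1-\Gamma)^2\le1$. Hence

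$$
\Sigma(B)\le2C\sum_{u<X}\gamma_u+\sum_{u<X}q_u+3CV.
$$

Take expectations in both bounds, and use (3), thinning, and $\mathbb E\sum_{u<X}q_u=1\le C$. ∎

For example, suppose that the risk has one value inside windows and another outside. Suppose also that windows cover a fraction $w$ of the time and contain a fraction $r$ of the faults. The main term, divided by $\mu$, is then

$$
\sqrt{2C/\mu}\,\Big(\sqrt{rw}+\sqrt{(1-r)(1-w)}\Big).
$$

We recover Young's waste when $w=r$, and the factor $\sqrt{1-r}$ of [3, 4] as $w\to0$.

### 4.3 Lead time

In [5], lead times are considered irrelevant once they leave room for one checkpoint. This is true of the heuristics studied there, but not of the optimum. To isolate the effect, we compare predictors that yield the same risks and differ in how early they reveal them.

**Theorem 6.** *In the uniform case, two predictors that yield the same risks on the same platform have optimal costs within a factor $e/(e-1)$ of each other.*

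*For every $C$, this constant is best possible. It is approached by exact-date alarms with a common precision tending to $0$, announced either at date $0$ or just in time for a checkpoint. In particular, no strategy that uses only the risks seen so far can improve on Theorem 3.*

**Proof.** RISKONLY behaves identically under both predictors, so the first claim follows from Theorem 3.

For the second, fix integers $J\ge1$ and $Q\ge2$, and a large integer $a$. For $j=1,\dots,J$, set

$$
a_j=aQ^j,\qquad \delta_j=Q^{j-J-1},\qquad w_j=Q/\delta_j,\qquad p=\frac{C}{aQ^{J+1}}.
$$

Note that $pa_j=C\delta_j$, and that $w_j$ does not depend on $a$.

The run has $J$ phases, followed by $C+1$ slots that end at $T$. Phase $j$ has $a_j$ quiet slots and then $w_j$ further slots, of which the first $Y_j$ are under alarm. The $Y_j$ are independent, with $\Pr(Y_j\ge i)=(1-\delta_j)^i$ for $i\le w_j$. Each slot under alarm is faulty with probability $p$, independently. The variable $X$ is the first faulty slot, or $T$ if there is none.

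The *early* predictor announces all alarms at date $0$. The *late* predictor announces an alarm for slot $u+1$ at date $u-C$. Under both, the risk is $p$ for a slot under alarm, $1$ for slot $T$, and $0$ otherwise.

*Early predictor.* Finish a checkpoint just before the alarms of phase $j$ if $\delta_jY_j>1$. Finish a last one at $T-1$.

As $a\to\infty$, the time elapsed at the end of phase $j$ is at most $(\frac Q{Q-1}+o(1))\,a_j$, and $pw_j^2\to0$. So phase $j$ contributes at most $\frac Q{Q-1}C\min(1,\delta_jY_j)+o(1)$ to $\Sigma(B)$. Since $\Pr(\delta_jY_j>x)\le e^{-x}$, we have $\mathbb E\min(1,\delta_jY_j)\le1-1/e$. Therefore

$$
W^*_{\rm early}\le JC\,\frac Q{Q-1}\Big(1-\frac1e\Big)+C+1+o(1).
$$

*Late predictor.* Given the alarms, the run survives all phases with probability at least $1-p\sum_jw_j=1-o(1)$. Up to this factor, we may bound (3) from below by following the strategy as if no fault struck.

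Fix a phase $j$, the earlier phases and the private coins, and write $\delta=\delta_j$. The strategy learns nothing new while the alarms continue. Consider the first date of the phase at which it would finish a checkpoint if they did continue. Each slot under alarm before that date costs at least $pa_j=C\delta$. There are three cases.

- If that date comes before the end of the quiet slots, the phase costs at least $C$.
- If it comes just before the $i$-th possible alarm slot, the expected cost is at least
$$C\delta\sum_{k=1}^{i-1}(1-\delta)^k+C(1-\delta)^i=C(1-\delta).$$
- If there is no such date, the expected cost is at least
$$C\delta\sum_{k=1}^{w_j}(1-\delta)^k\ge C(1-\delta)(1-e^{-Q}).$$

As $\delta\le1/Q$, we obtain

$$
W^*_{\rm late}\ge(1-o(1))\,JC\,(1-1/Q)(1-e^{-Q}).
$$

Let $a$, then $Q$, then $J$ tend to infinity. The ratio of the two bounds tends to $e/(e-1)$. Finally, any strategy that uses only the risks seen so far can be run with the late predictor, which gives the last claim. ∎

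### 4.4 Amount of information

We finally ask what any predictor could save. Define its *information per fault*, in nats, as

$$
\mathcal I=\mathbb E\ln(\mu\,q_{X-1})=\mathbb E\sum_{u<X}q_u\ln(\mu q_u).
$$

This is the mean logarithm of the ratio between the risk at the moment of the fault and the average risk $1/\mu$. It includes what can be inferred from the fault law alone. For $b\ge0$, let

$$
m(b)=\min\Big\{\int_0^1x\,g(x)\,dx:\ g\text{ is a density on }[0,1],\ \int_0^1g\ln g\le b\Big\}.
$$

By the standard maximum-entropy principle, the minimum is attained by a density proportional to $e^{-\kappa x}$. Moreover, $m(0)=1/2$, $m(b)\ge e^{-b-1}$, and $m(b)\sim e^{-b-1}$ as $b\to\infty$.

**Theorem 7.** *In the uniform case, every fault law and predictor with $\mathcal I\le b$ satisfy*

$$
W^*\ge2\sqrt{m(b)\,C\mu}-C.
$$

*Conversely, for memoryless faults of mean $\mu>C$ and every $b\ge0$, some predictor with $\mathcal I\le b$ has*

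$$
W^*\le2\sqrt{m(b)\,C\mu}+3C.
$$

**Proof.** Take any strategy. Let $K$ be its expected number of successful checkpoints, and let $D=\mathbb E[X-\ell]$. For $j\ge0$, put

$$
\alpha_j=\frac1\mu\,\mathbb E\sum_{u<X}\mathbf 1_{u-\ell_u=j},
\qquad
\rho_j=\mathbb E\sum_{u<X}q_u\mathbf 1_{u-\ell_u=j}.
$$

Both sequences sum to $1$, and $D=\sum_j(j+1)\rho_j$ by (2). Each cell contains at most one date with $u-\ell_u=j$, so $\alpha_j\le(K+1)/\mu$. The log-sum inequality gives $\sum_j\rho_j\ln(\rho_j/\alpha_j)\le\mathcal I\le b$.

Cut $[0,1]$ into consecutive intervals of lengths $\alpha_0,\alpha_1,\dots$, and spread mass $\rho_j$ uniformly over the interval of index $j$. The resulting density $g$ has $\int g\ln g\le b$, and its mean is at most $D(K+1)/\mu$. Hence $D\ge m(b)\mu/(K+1)$, and

$$
CK+D\ge C(K+1)+\frac{m(b)\mu}{K+1}-C\ge2\sqrt{m(b)C\mu}-C.
$$

For the converse, let $X$ be geometric with mean $\mu$. Write $m=m(b)$ and $\tau=\lceil\sqrt{C\mu/m}\rceil$, so that $\tau\ge C$. Draw $U$ from the minimizing density, independently of $X$, and let $Z=\lfloor\tau U\rfloor$. At date $0$, the predictor announces

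$$
\Phi=(X-1-Z)\bmod\tau.
$$

Finish a checkpoint at every date $u\ge C$ with $u\equiv\Phi\pmod\tau$. At most $X/\tau+1$ of these checkpoints succeed. If $X-1-Z\ge C$, then $X-\ell=Z+1$, and otherwise $X\le Z+C$. The expected cost is therefore at most

$$
C\mu/\tau+\tau m+2C\le2\sqrt{mC\mu}+3C.
$$

It remains to bound $\mathcal I$. Let $H$ denote Shannon entropy. The mutual information between $X$ and $\Phi$ is $H(\Phi)-H(Z)\le\ln\tau-H(Z)$, which is at most $b$ by Jensen's inequality. By the chain rule, this mutual information also equals

$$
\mathcal I+\mathbb E\sum_{u<X}(1-q_u)\ln\frac{1-q_u}{1-1/\mu}.
$$

Since $x\ln(x/y)\ge x-y$, the last expectation is at least $\mathbb E\sum_{u<X}(1/\mu-q_u)=0$. Thus $\mathcal I\le b$. ∎

In particular, $W^*/\mu\ge\sqrt{2C/\mu'}-C/\mu$, where $\mu'=\frac e2\,e^b\mu$. Apart from the constant $e/2$, each bit of information per fault can at most double the effective time between faults in Young's formula.

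## 5 Related work

For exact-date predictions, [4] shows at first order, within a family of periodic policies, that an alarm should be trusted only if it falls at least $C_p/p$ into the period. This is the closest precursor of THRESHOLD. Proactive and periodic checkpoints are also combined in [3, 6], and windows are analyzed in [5]. We know of no published strategy that is proved optimal among all strategies for general predictors.

Without predictions, Ling, Mi and Lin [7] derived a checkpoint frequency proportional to the square root of the hazard rate, in a continuous approximation. Theorem 5 extends that law to random risks, with an error bound that is valid against all strategies. The idea of maximizing the work saved before the next fault is used in [8, 9], where no information arrives between faults.

Expression (3) resembles the lot-sizing cost of Wagner and Whitin [10]. Stochastic lot sizing can be solved in time polynomial in the size of the scenario tree [11]. On a finite tree, the proof of Theorem 1 is a greedy primal–dual argument of the kind known for totally balanced matrices [12]. Describing an optimal control through the running maximum of an adapted process is an idea of Bank and El Karoui [13]. What we add is the reduction of the exact checkpointing model to this structure, Equation (4), and a dual with a single random date $S$. For a single stopping decision under arbitrary information, Chen and Goldberg [14] give a simulation-based approximation scheme, also inspired by flow duality.

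The constant $e/(e-1)$ is classical for ski rental [15] and TCP acknowledgment [16], and the phases in Theorem 6 use the hard ski-rental distribution. The update rule of RISKONLY follows [17], and a similar rule was used to control the age of information in [18]. Theorem 7 is in the spirit of rate–distortion theory for point processes [19].

## 6 Conclusion

We have studied checkpointing with an arbitrary fault law and an arbitrary predictor. The main conclusions are:

- Under (A1) and (A2), a deterministic threshold rule is exactly optimal. Its cost is the largest mean length of an admissible window ending at the fault.
- With equal durations and an alarm-based predictor, anticipating $k$ alarms loses at most $rC/(pk)$ per fault, however the windows overlap.
- With equal durations, the optimal cost is $\mathbb E\sum_{u<X}\sqrt{2Cq_u}$, up to a term governed by the variation of the risk.
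- With equal durations, revealing the same risks earlier gains at most a factor $e/(e-1)$. With $b$ nats per fault, the least achievable cost is $2\sqrt{m(b)C\mu}$, up to $O(C)$.

Two questions remain open. We have no exact rule when a short checkpoint can unexpectedly overtake a long one, although the lower bound of Theorem 1 still applies. We also do not know whether the optimum for overlapping windows can be approximated within a factor $1+\varepsilon$ in time polynomial in both $T$ and $1/\varepsilon$.
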